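# Locating and Counting Necessary Pairwise Hidden Causes under Causal Insufficiency

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Belief networks are a standard means of representing uncertain knowledge. When a network is learned from data in which some common causes went unrecorded, it may need hidden variables to express the observed independences. The CI algorithm of Spirtes, Glymour and Scheines [11] signals this need by bidirected edges. Kłopotek [6] proposed the CI-to-BN algorithm, which gives each such edge a parentless hidden variable with two children and directs all other edges. He argued that no further hidden variables are required.

Later work put this sufficiency on firm ground [1, 13]. It also showed that the resulting graphs have the fewest bidirected edges among the equivalent *maximal ancestral* graphs [15]. A belief network, however, need not be maximal or ancestral, and a bidirected edge may reflect confounding elsewhere [10]. Desjardins [3] studied the construction of minimal equivalent models. Zhang's visibility criterion [14] identifies directed edges that cannot be confounded. Whether a pair *must* be confounded can be put to a satisfiability solver [5, 12]. For hidden variables with arbitrarily many children, minimising their number is tied to edge clique covers [8]. Sparsest representations of linear Gaussian models are studied in [2].

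This leaves the converse of Kłopotek's question: **are the hidden variables introduced by CI-to-BN necessary?** We answer it for both their location and their number.

- We characterise, in polynomial time, the pairs that are directly confounded in every network with the given independences.
- Among networks whose hidden variables are parentless with two visible children, we decide in polynomial time whether CI-to-BN uses the least possible number $h$ of them.
- CI-to-BN never uses more than $\binom h2+1$ hidden variables, and this bound is sharp. Unless P = NP, no polynomial-time algorithm guarantees $O(h^{2-\eta})$ such variables for any $\eta>0$.

Thus CI-to-BN can be quadratically wasteful, yet its exponent is the best attainable efficiently unless P = NP. As in [6], a network is required to reproduce exactly the dependences and independences. We assume error-free tests, no selection variables, and an output containing all identifiable arrowheads, as supplied by the rules of [1, 13].

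## 2 Output of the Causal Inference Algorithm

We recall the notation and the published facts used below. Let $V$ be a set of $n$ visible variables.

1. A *network* on $V$ consists of an acyclic set of arrows and a set $B$ of *confounded pairs*, drawn as bidirected edges. A pair may carry both kinds of edge. Each confounded pair stands for a parentless hidden variable with those two children. The independences of the network are the d-separations among the visible variables.
2. The ends of a bidirected edge are *spouses*. The set $\mathrm{an}(u,v)$ consists of $u$, $v$ and their ancestors. A network is *ancestral* if no vertex is an ancestor of one of its spouses.
3. A *collider path* has two arrowheads at each interior vertex. An *inducing path* between $u$ and $v$ is a collider path inside $\mathrm{an}(u,v)$. It is called an including path in [6].
4. Two vertices are *inseparable* if no set of other visible vertices separates them. A *maximal ancestral graph* (MAG) is an ancestral network whose inseparable pairs are all adjacent.

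Every dag with hidden nodes has a *latent projection*, which is a network with the same independences [9]. In it, a pair is confounded when some hidden node reaches both members by directed paths with hidden interiors. Statements about the location of confounded pairs therefore apply to arbitrary dags with hidden nodes.

We use two elementary observations. First, cutting out repetitions turns a collider walk with distinct ends into a collider path. Second, if $v$ is not an ancestor of $u$, every inducing path between them has an arrowhead at $v$. Otherwise a child of $v$ would lie in $\mathrm{an}(u,v)$.

**(F1)** Two vertices are inseparable exactly when an inducing path joins them. Join each inseparable pair by $u\to v$ if $u$ is an ancestor of $v$, and by $u\leftrightarrow v$ if neither is an ancestor of the other. The result is a MAG with the same independences [10, Theorems 4.2 and 4.18].

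**(F2)** If a network is a subgraph of another on $V$, and both have the same inseparable pairs, then they have the same independences.

Indeed, a separating set of the larger network also separates in the smaller. Their MAGs therefore agree on unshielded colliders and on colliders of paths that are discriminating in both. This is the Spirtes–Richardson criterion for equivalence [15, Proposition 1].

Fix an equivalence class of MAGs. Let $E$ be the set of edges bidirected in all its members. A member with no other bidirected edges is a *completion*. The *pattern* $\Pi$ has the adjacencies of the class, the bidirected edges $E$, and the arrows common to all completions. Its remaining edges are undirected, written $u-v$. It is the arrowhead-complete output with circles read as tails. A network *explains* $\Pi$ if it has the independences of the class.

**(F3)** The arrows of any MAG in the class are contained in some completion [15, Proposition 2].

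**(F4)** If $u-v$, then $u$ and $v$ have the same parents and the same spouses in $\Pi$ [1, Corollary 4.1].

**(F5)** The undirected part of $\Pi$ is chordal, and any acyclic orientation of it without unshielded colliders gives a completion [13, Theorem 2]. In particular, for each $z$ some completion directs all undirected edges at $z$ away from $z$.

In these terms, CI-to-BN returns a completion. It uses $b=|E|$ hidden variables. We write $h$ for the least number of confounded pairs in a network explaining $\Pi$.

For a completion $L$, let $L[B]$ be the network with the arrows of $L$ and the confounded pairs $B$. By (F1), it explains $\Pi$ exactly when its inseparable pairs are the adjacent pairs of $\Pi$.

## 3 From CI Output to Necessary Hidden Variables

Suppose that $z$ is a parent of $a_1,\dots,a_m$ and is confounded with each of them. Give each $a_i$ a further visible parent of its own. The pattern then contains all $\binom m2$ edges $a_i\leftrightarrow a_j$, although none of these pairs is confounded. The following definitions capture every way in which this can happen. They apply both to $\Pi$ and to its completions.

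A *detour* of $a\leftrightarrow s$ is a path of at least two bidirected edges from $a$ to $s$ inside $\mathrm{an}(a,s)$.

Let $K$ be a nonempty set connected by bidirected edges, possibly a singleton. Let $W$ be the set of vertices outside $K$ that have a spouse in $K$. Let $C$ be a nonempty set of pairwise spouses. We call $(K,C)$ a *relay* if, for every $a\in C$:

- **(R1)** each $z\in K$ satisfies $z\to a$ or $z-a$;
- **(R2)** each parent of a member of $K$ is a parent of $a$;
- **(R3)** each member of $W$ is a spouse of $a$.

The sets $K,C,W$ are then disjoint. The relay *covers* the edges inside $C$ and those between $C$ and $W$. Their number is $\binom{|C|}2+|C||W|$. This exceeds $|C|$ exactly when $|C|+2|W|\ge4$, in which case the relay is *profitable*.

**Necessity Algorithm**

Input: a pattern $\Pi$.

Output: the necessarily confounded pairs, and whether $h=b$.

- **A)** Mark every bidirected edge that has a detour.
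- **B)** List all singletons $K$ and, for every vertex, all components $K$ of the bidirected graph induced on its parents.
- **C)** Find all relays $(K,C)$ with $K$ on the list and $|C|\le4$. Mark the edges they cover.
- **D)** Return the unmarked bidirected edges. Report $h=b$ if and only if no detour and no profitable relay was found.

**Theorem.**

**(i)** *A pair is confounded in every network explaining $\Pi$ if and only if it is a bidirected edge of $\Pi$ that has no detour and is covered by no relay.*

**(ii)** *We have $h=b$ if and only if $\Pi$ has no detour and no profitable relay. The Necessity Algorithm decides (i) and (ii) in polynomial time.*

**(iii)** *Always $b\le\binom h2+1$ and $b\le nh/2$. The first bound is attained for every $h\ge1$.*

**(iv)** *For each fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish patterns explained by an ancestral network with at most $n^{1+\varepsilon}$ edges in total from patterns with $h\ge n^{2-\varepsilon}$.*

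**(v)** *It is NP-hard to decide whether some network explains $\Pi$ without confounding any pair in $E$.*

The remainder of this section proves the theorem.

### 3.1 Passing to a completion

**Lemma 1.** *If a network $G$ with confounded pairs $B$ explains $\Pi$, then so does $L[B]$ for some completion $L$.*

*Proof.* By (F3), choose $L$ containing the arrows of the MAG of $G$. Then $G$ is a subgraph of $L[B]$, so all adjacent pairs of $\Pi$ are inseparable in $L[B]$.

Suppose that nonadjacent $u,v$ have an inducing path in $L[B]$, and put $A=\mathrm{an}_L(u,v)$. The bidirected edges of this path belong to $G$. Any arrow $x\to y$ on it has $x\in\{u,v\}$. Replace that arrow by an inducing path of $G$ between $x$ and $y$. The replacement lies in $A$ and has an arrowhead at $y$.

We obtain a collider walk of $G$ inside $A$. Hence $u,v$ are connected given $A\setminus\{u,v\}$ in $G$, and therefore in $L$. Since $A$ is closed under ancestors in $L$, a connecting path stays in $A$ and has only colliders in its interior. It is an inducing path, contrary to the maximality of $L$. ∎

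**Lemma 2.** *(a) The relays of $\Pi$ are exactly the pairs that are relays of at least one completion.*

*(b) If an edge has a detour in a completion, then in $\Pi$ it has a detour or is covered by a profitable relay.*

*Proof.* (a) Let $(K,C)$ be a relay of a completion. Only (R2) needs checking in $\Pi$. Let $y\to z$ in $\Pi$, with $z\in K$, and let $a\in C$. If $z-a$, then $y\to a$ by (F4). If $z\to a$, then $y-a$ is impossible, since (F4) would give $z\to y$. Thus the arrow $y\to a$ of the completion belongs to $\Pi$.

Conversely, let $(K,C)$ be a relay of $\Pi$. If $K=\{z\}$, use the completion given by (F5). Otherwise each $z\in K$ has a spouse $z'\in K$. For $a\in C$, the edge $z-a$ would give $z'\leftrightarrow a$, contrary to (R1). So $z\to a$.

If $y-z$, then $y\leftrightarrow z'$, so $y\in K\cup W$. But $y\in W$ would give $y\leftrightarrow a$ and hence $z\leftrightarrow a$. Therefore $y\in K$. Orienting the undirected edges adds no parent of $K$ from outside $K$, so every completion will do.

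(b) Call vertices *mates* if they are equal or joined by an undirected path in $\Pi$. Mates have the same parents and spouses. Consider a detour of $a\leftrightarrow s$ in $L$.

Suppose an interior vertex is a mate of an end, say $a$. Then $a$ has at least two spouses and an undirected edge $z-a$. By (F4), $(\{z\},\{a\})$ is a profitable relay covering $a\leftrightarrow s$.

Otherwise, note that every vertex of $\mathrm{an}_L(a,s)$ has a mate in $\mathrm{an}_\Pi(a,s)$. This follows by induction backwards along a directed path: if $v\to w$ in $L$, then $v$ is either a mate of $w$ or a parent in $\Pi$ of every mate of $w$. Replace each interior vertex by such a mate. We get a bidirected walk whose nonempty interior avoids $a$ and $s$. It contains a detour in $\Pi$. ∎

### 3.2 Relays account for all other indirect confounding

**Lemma 3.** *Let $(K,C)$ be a relay of a completion $L$, and let $z\in K$. Form $B$ from $E$ by deleting the covered edges and adding the pairs $za$ for $a\in C$. Then $L[B]$ explains $\Pi$.*

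*Proof.* No edge meeting $K$ was deleted. The ends of a deleted edge are therefore joined by a $B$-path with interior in $K$. This path is inducing by (R1).

Conversely, take an inducing path of $L[B]$ that uses a new pair $za$. Follow it from $a$ through $z$ for as long as it stays in $K$, reaching $y\in K$.

If $y$ is an end of the path, replace this section by $a\leftarrow y$. Otherwise let $x$ be the next vertex. Either the next edge is $y\leftarrow x$, and then $x\to a$ by (R2), or it is bidirected, and then $x\in W\cup C$ and $x\leftrightarrow a$ in $L$. Replace the section from $a$ to $x$ by this edge of $L$.

All new pairs contain $z$, so none remains on the path. The result is an inducing path of $L$ with the same ends. Those ends are therefore adjacent. ∎

The next lemma is the main structural step.

**Lemma 4.** *If $L[B]$ explains $\Pi$, there are relays $(K_j,C_j)$ of $L$ with*

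$$\sum_j|C_j|\le|B\setminus E|$$

*such that each edge of $E\setminus B$ has a detour in $L$ or is covered by one of these relays.*

*Proof.* Arrows, ancestors and spouses refer to $L$. Write $u\approx v$ if $u=v$ or a $B$-path joins them inside $\mathrm{an}(u,v)$. Distinct related vertices are adjacent. Spouses are related, since an inducing path between them in $L[B]$ has arrowheads at both ends.

Write $u\prec v$ if $u\approx v$ and $u\to v$, and write $u\preceq v$ to allow equality. Concatenating paths gives

$$x\approx u,\quad u\preceq v\quad\Longrightarrow\quad x\approx v. \tag{1}$$

We also have

$$x\to u,\quad u\prec v\quad\Longrightarrow\quad x\to v. \tag{2}$$

Indeed, the arrow followed by the $B$-path is a collider walk among the ancestors of $v$. Thus $x$ is both adjacent to $v$ and an ancestor of $v$. By (1) and (2), $\prec$ is a strict partial order.

*Branches.* A *branch* of $a$ is a connected component, under $B$, of $\{u:u\prec a\}$. Every proper ancestor of $a$ joined to $a$ by a $B$-path among its ancestors belongs to this set. It follows that each branch $Y$ is joined to $a$ by a pair of $B$, and that

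$$u\in Y,\quad x\approx u,\quad x\to a\quad\Longrightarrow\quad x\in Y. \tag{3}$$

The pair joining $Y$ to $a$ lies along an arrow into $a$. It is therefore outside $E$, and it determines both $a$ and $Y$. Let $C(Y)$ be the set of vertices having $Y$ as a branch. Summing over the distinct sets $Y$ gives $\sum_Y|C(Y)|\le|B\setminus E|$.

*The relay of a branch.* For $u\in Y$, choose a $\prec$-maximal element $m(u)$ of $Y$ with $u\preceq m(u)$. If $uu'\in B$ with $u,u'\in Y$, then (1), applied twice, gives $m(u)\approx m(u')$. By maximality these two vertices are equal or are spouses. Since $Y$ is $B$-connected, all its maximal elements lie in one component of the graph induced by $E$ on $Y$. Call this component $K(Y)$.

We check that $(K(Y),C(Y))$ is a relay. Let $a\in C(Y)$. Condition (R1) is immediate, and (R2) follows from (2).

Let $w\notin K(Y)$ be a spouse of $u\in K(Y)$. Then $w\ne a$, and $w\approx a$ by (1). The arrow $w\to a$ would put $w$ in $Y$ by (3), and hence in $K(Y)$. The arrow $a\to w$ would make $u$ an ancestor of its spouse. So $w\leftrightarrow a$, which is (R3).

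Finally, distinct $a,a'\in C(Y)$ satisfy $a\approx a'$ by (1). If $a\to a'$, then (3) for the branch $Y$ of $a'$ puts $a$ in $Y$, which is impossible. By symmetry, $a\leftrightarrow a'$.

We shall use one further property:

$$\text{if } a\in C(Y),\ x\in Y \text{ and } x\leftrightarrow s\leftrightarrow a, \text{ then this relay covers } a\leftrightarrow s. \tag{4}$$

Here $m(x)\ne s$ and $m(x)\approx s$. An arrow $m(x)\to s$ would make $x$ an ancestor of $s$. An arrow $s\to m(x)$ would make $s$ an ancestor of $a$. So $s$ is a spouse of $m(x)\in K(Y)$. It lies outside $K(Y)$ because it is not a parent of $a$. This proves (4).

*Coverage.* Let $a\leftrightarrow s$ be outside $B$ and have no detour in $L$. Put $A=\mathrm{an}(a,s)$. Neither $a$ nor $s$ has a child in $A$. Call $v$ *free* if neither $v\preceq a$ nor $v\preceq s$.

We claim that no $B$-path from $a$ to $s$ inside $A$ contains a free vertex. Otherwise, take a shortest sequence of distinct vertices of $A$, running from $a$ to $s$, that contains a free vertex and has consecutive terms related by $\approx$.

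Suppose neighbouring terms satisfy $v\prec v'$. Then $v$ is not an end, and (1) allows us to delete it. If $v$ was free, so is $v'$. This contradicts minimality. All neighbouring terms are therefore spouses, and the sequence is a detour. This proves the claim.

Now take a $B$-path from $a$ to $s$ inside $A$. By the claim, it has consecutive vertices $u,u'$ with $u\preceq a$ and $u'\preceq s$. Since $as\notin B$, at least one relation is strict. By symmetry assume $u\prec a$, and let $Y$ be the branch of $a$ containing $u$.

By (1), $u\approx s$. If $u\leftrightarrow s$, apply (4). Otherwise $u\prec s$. Let $Y'$ be the branch of $s$ containing $u$. If $Y=Y'$, then $a,s\in C(Y)$ and the edge is covered.

If $Y\ne Y'$, assume by symmetry that $Y\not\subseteq Y'$. Since $Y$ is connected and meets $Y'$, some $x\in Y\setminus Y'$ has a $B$-neighbour in $Y'$. Then $x\approx s$ by (1). Property (3) excludes $x\to s$, and $s$ has no child in $A$. Hence $x\leftrightarrow s$, and (4) applies. ∎

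### 3.3 Proof of claims (i) and (ii)

A pair outside $E$ is unconfounded in every completion. An edge with a detour in $\Pi$ can be deleted from any completion without changing the inseparable pairs. An edge covered by a relay can be removed by Lemmas 2(a) and 3.

Conversely, suppose an explaining network leaves a pair of $E$ unconfounded. By Lemmas 1 and 4, the pair has a detour or is covered by a relay in some completion. Lemma 2 transfers this alternative to $\Pi$. This proves (i).

The same constructions show that a detour or a profitable relay gives $h<b$. Suppose $\Pi$ has neither. By Lemma 2, no completion has either. For any explaining network, Lemmas 1 and 4 then give

$$b\le|B\cap E|+\sum_j|C_j|\le|B|.$$

So $h=b$.

It remains to justify the algorithm. If a relay has $|K|\ge2$, the proof of Lemma 2 shows that $K$ consists of parents of each $a\in C$. By (R3), it is an entire bidirected component of those parents. Thus step B lists every possible $K$.

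Replacing $C$ by a nonempty subset preserves a relay. Two members suffice to witness that an edge is covered, and four suffice to witness profitability. There are polynomially many such candidates, and each detour test is a graph search. This proves (ii). ∎

### 3.4 Proof of claim (iii)

Take an explaining network $G$ with $|B|=h$. Each pair of $E$ is bidirected in the MAG of $G$. Hence neither end is an ancestor of the other in $G$, and a $B$-path joins them within their ancestors in $G$.

A component of $(V,B)$ with $p$ vertices has at least $p-1$ edges and contains at most $\binom p2$ pairs of $E$. This gives $b\le nh/2$.

Consider a component with $e\ge1$ edges. If it is not a tree, it has at most $e$ vertices and so at most $\binom e2$ pairs of $E$.

Suppose it is a tree. Let $v$ have $d$ neighbours in it, of which $j$ are not descendants of $v$. The $d-j$ pairs joining $v$ to its other neighbours are outside $E$. So are the $\binom j2$ pairs of non-descendant neighbours, since their only $B$-path passes through $v$. We have found

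$$d-j+\binom j2\ge d-1$$

pairs outside $E$. Different vertices $v$ give different pairs: a tree edge is counted only at its ancestor end, and a pair at distance two only at its midpoint. The sum of $d-1$ over the tree is $e-1$. The component therefore contains at most

$$\binom{e+1}2-(e-1)=\binom e2+1$$

pairs of $E$. This expression is superadditive on positive integers, so $b\le\binom h2+1$.

For sharpness, let $k\ge1$ and confound $z$ with each of $a_0,\dots,a_{k-1}$. Add $z\to a_i$ for $i\ge1$. Give each of these $k+1$ vertices a new visible parent of its own. The MAG contains $z\leftrightarrow a_0$ and all edges $a_i\leftrightarrow a_j$. At both ends, each of these edges forms an unshielded collider with the new parent, so it belongs to $E$. Thus $b=\binom k2+1$, and the upper bound forces $h=k$. ∎

### 3.5 Proof of claims (iv) and (v)

*The pattern.* Let $H$ be an undirected graph on a set $X$ of $m\ge2$ *targets*, and let $q\ge1$. Introduce a visible vertex $p_a$ for each target $a$, and $2q$ visible *hubs* $c_1,d_1,\dots,c_q,d_q$. Let $L$ have the arrows

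$$p_a\to a,\qquad c_j\to d_j,\qquad c_j\to a,\qquad d_j\to a\qquad(a\in X,\ 1\le j\le q)$$

and a bidirected edge for each edge of $H$.

This graph is ancestral. It is maximal because no vertex has both a child and two incident arrowheads. Every arrowhead at a target $a$ belongs to an unshielded collider involving $p_a$. Each edge $c_jd_j$ can be reversed, since this changes no collider and there are no discriminating paths. So the pattern $\Pi(H,q)$ is $L$ with the edges $c_jd_j$ undirected, and $E$ is the edge set of $H$.

Suppose $B$ contains only hub–target pairs and pairs $c_jd_j$. For each component of $B$ on the hubs, call the set of targets confounded with its members a *group*. Then

$$L[B]\text{ explains }\Pi(H,q)\iff\text{the groups are cliques of }H\text{ covering all its edges}. \tag{5}$$

Indeed, a nonempty interior of an inducing path consists of hubs from one component. Its ends are two members of the group, or a member of the group and the partner hub. Conversely, any two members of a group are joined by an inducing path.

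**Lemma 5.** *(a) If $\theta$ cliques cover the edges of $H$ and $q\ge\theta\lceil\log_2m\rceil$, then an ancestral network with at most $4qm$ edges explains $\Pi(H,q)$.*

*(b) If an induced subgraph of $H$ has $e$ edges and clique number $\omega$, then $h\ge e/\omega$.*

*Proof.* (a) Give the targets distinct binary labels of length $\lceil\log_2m\rceil$. Assign a separate hub pair $c,d$ to each combination of a covering clique $Q$ and a bit position. Confound $c$ with $d$ and with the members of $Q$ having bit 0. Confound $d$ with the members having bit 1. By (5), the resulting $L[B]$ explains the pattern.

Delete every arrow whose ends are confounded, obtaining $G$. This network is ancestral, because targets have no children and $c\to d$ has been deleted in each hub pair used.

The ends of an edge of $H$ belong to a covering clique and differ in some bit. Naming them suitably, $G$ contains

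$$a\leftrightarrow c\leftrightarrow d\leftrightarrow s,\qquad c\to s,\qquad d\to a.$$

They are therefore inseparable in $G$. Every other adjacent pair of the pattern still carries an edge. By (F2), $G$ explains the pattern. It has $m+q(2m+1)\le4qm$ edges.

(b) In every completion, the proper ancestors of targets have no spouses. So there are no detours, and a relay covering an edge has $W=\varnothing$ and $C$ a clique of $H$. It covers at most $\omega|C|$ edges of the induced subgraph. Lemmas 1 and 4 give $e\le|B\cap E|+\omega|B\setminus E|\le\omega|B|$. ∎

*Proof of (iv).* We use Zuckerman's derandomisation [16] of the theorem of Feige and Kilian [4]: for each fixed $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with chromatic number $\chi\le N^\delta$ from those with $\chi\ge N^{1-\delta}$. We combine it with the standard device of lexicographic powers.

Fix an integer $t\ge11/\varepsilon$, take $\delta=1/t$, and let $\Gamma$ be an instance. We may assume that $N$ is large in terms of $t$ and that $\Gamma$ is not complete.

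Let $X$ be the set of words of length $t$ over the vertices of $\Gamma$. Join two words in $H$ if, at the first position where they differ, their letters are nonadjacent in $\Gamma$. Put $q=N^5$. The pattern $\Pi(H,q)$ is constructed in polynomial time, and $N^t\le n\le N^{t+1}$.

Suppose first that $\chi\le N^{1/t}$, and fix an optimal colouring. Choose a position, two distinct nonadjacent letters $v,v'$, a colour sequence $\alpha$ for the prefix, and colour sequences $\beta,\beta'$ for the suffix. The words of type $(\alpha,v,\beta)$ or $(\alpha,v',\beta')$ form a clique of $H$. Indeed, two of them first differ either in the letters $v,v'$ or in two letters of the same colour.

These cliques cover all edges of $H$, and there are at most $tN^2\chi^{2t}\le tN^4$ of them. Lemma 5(a) gives an ancestral explaining network with at most

$$4N^{t+5}\le N^{t+6}\le n^{1+\varepsilon}$$

edges.

Suppose now that $\chi\ge N^{1-1/t}$. Remove independent sets of size greater than $N^{2/t}$ from $\Gamma$ for as long as possible. At most $N^{1-2/t}$ sets are removed. The remainder therefore has chromatic number, and hence size, at least

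$$N^{1-1/t}-N^{1-2/t}\ge N^{1-2/t}.$$

Let $U$ consist of the remaining vertices together with two distinct nonadjacent vertices $v,v'$ of $\Gamma$. Independent subsets of $U$ have size at most $N^{2/t}+2$.

Consider the subgraph of $H$ induced on $U^t$. In a clique, the letters following any fixed prefix form an independent set of $\Gamma$. The clique number is therefore at most $(N^{2/t}+2)^t\le N^3$. Every word beginning with $v$ is joined to every word beginning with $v'$, which gives at least $|U|^{2(t-1)}\ge N^{2t-6}$ edges. By Lemma 5(b),

$$h\ge N^{2t-9}\ge n^{2-11/(t+1)}\ge n^{2-\varepsilon}.$$

This proves (iv). ∎

*Proof of (v).* We show that $\Pi(H,q)$ has an explaining network with $B\cap E=\varnothing$ exactly when at most $2q$ cliques cover the edges of $H$.

Given such cliques, confound the members of each with a separate hub and apply (5).

Conversely, apply Lemma 1 to such a network. The ends of each edge of $H$ are joined by a $B$-path with a nonempty interior consisting of their proper ancestors. A vertex $p_a$ has only one neighbour, so this interior consists of hubs. The targets confounded with one $B$-component of hubs are pairwise inseparable and thus form a clique. These cliques, at most $2q$ in number, cover the edges of $H$.

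Edge clique cover is NP-hard [7]. An odd bound can be made even by adding an isolated edge and raising the bound by one. This completes the proof of the Theorem. ∎

**Corollary.** *Let $\eta>0$. Unless P = NP, no polynomial-time algorithm always turns a pattern into an explaining network with $O(h^{2-\eta})$ confounded pairs. The same holds for the bound $O(n^{1-\eta}h)$.*

*Proof.* We may assume $\eta<1$. Take $\varepsilon=\eta/4$ in (iv). In the first case $h\le n^{1+\varepsilon}$, so either guarantee gives $o(n^{2-\varepsilon})$ confounded pairs. Counting them would distinguish the two cases. ∎

## 4 Summary and Outlook

A bidirected edge in the arrowhead-complete CI output certifies direct confounding unless a detour or a relay can account for it. Detours are the familiar inducing paths of ancestral graphs [10]. The relay conditions are close to those for invisible edges [14] and legitimate mark changes [15]. The contribution here is that these two mechanisms are exhaustive, together with the count in Lemma 4.

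This yields polynomial-time tests for necessary locations and for the optimality of CI-to-BN among networks with two-child hidden causes. In the worst case the algorithm uses quadratically more hidden variables than necessary, and improving that exponent is NP-hard. Since the small network in (iv) is ancestral and has few edges of either kind, the hardness persists if only ancestral networks are admitted, or if all edges are counted.

All the results concern independence structure. A network with fewer hidden variables may impose further constraints on the distribution, so data could exclude relays that independence tests cannot. It would be useful to know which locations those constraints certify. Another open task is to determine the complexity of computing $h$ for patterns of bounded degree.
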